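\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\fd}{fd}
\newcommand{\para}[1]{\par\medskip\noindent\textit{#1}}

\title{Agnostically Learning Halfspaces under Heavy Tails}
\author{Claude}
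\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kalai, Klivans, Mansour \& Servedio showed that regression on low-degree
polynomials agnostically learns halfspaces under log-concave distributions.
Bun \& Steinke proved that polynomials of any degree fail once the tails are
slightly heavier, and asked whether other basis functions can replace them.
We answer this question for bases that are chosen without knowledge of the
distribution. Consider isotropic distributions on $\R^n$ whose marginals have
bounded density and tails $O(e^{-Q(t)})$. We show that, at small constant error,
the best basis has polynomial size if $\int_1^\infty Q(t)t^{-2}\,dt$ diverges,
and size $2^{\Theta(\sqrt n)}$ if it converges. For a Gaussian with a single
heavy-tailed direction, the best basis has size $n^{\Theta(n^{1/3})}$. The lower
bounds extend to all kernels and to correlational and non-adaptive statistical
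queries, also in the smoothed model. As a secondary result, we show that
power-law tails force every statistical query algorithm for smoothed learning to
have complexity exponential in a power of $1/\e$, whereas a quasi-polynomial
bound is known for subgaussian data. This addresses a question of Diakonikolas
\& Kane.
\end{abstract}

\maketitle

\section{Introduction}
A \emph{halfspace} is a function $f(x)=\sign(\ip vx-b)$ on $\R^n$, where $v$ is
a unit vector. In the \emph{agnostic model}~\cite{KSS}, a learner receives
samples $(x,y)$ from an unknown distribution on $\R^n\times\{\pm1\}$. It has to
output a classifier $\hat f$ with $\PP[\hat f(x)\neq y]\le\opt+\e$, where $\opt$
is the error of the best halfspace. The \emph{smoothed model} of Chandrasekaran
et al.~\cite{CKKMS} replaces this benchmark by
\[
 \opt_\sigma\coloneqq\inf_{f}\PP[f(x+\sigma z)\neq y],\qquad z\sim\mathcal N(0,I_n),
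\]
so that $\opt_0=\opt$. Neither model restricts the labels. The efficient
algorithms we know of do restrict the marginal distribution $D$ of $x$, and in
particular its tails. This paper is about the extent to which they have to.

\para{Learning by regression.}
The standard algorithm in both models is $L_1$-regression~\cite{KKMS}. One fixes
a \emph{feature space} $V$, that is, a finite-dimensional vector space of
measurable functions on $\R^n$. One then fits an element of $V$ to the labels
and rounds it. This achieves error $\opt+O(\e)$, in time polynomial in $\dim V$
and $1/\e$ (apart from evaluating the features), whenever every halfspace $f$
satisfies
\[
 \err(V,D,f)\coloneqq\inf_{g\in V}\E_{D}|f-g|\le\e .
\]
The learner typically knows only that $D$ lies in some family $\fD$. The cost of
the method is then governed by the following quantity. As in~\cite{KMS}, we
allow random features.

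\begin{definition}[Feature dimension]
We write $\fd(\fD,\e)$ for the least $M$ for which there is a random feature
space $V$ of dimension at most $M$ such that $\E_V\err(V,D,f)\le\e$ for all
$D\in\fD$ and all halfspaces $f$.
\end{definition}

For instance, polynomials of degree $O_\e(1)$ work for all log-concave
distributions at once~\cite{KKMS}. That family therefore has feature dimension
$n^{O_\e(1)}$.

\subsection{Heavy tails}
Log-concave distributions have exponential tails. Bun \& Steinke~\cite{BS}
showed that polynomials cannot go much further. They call a density $w$ on $\R$
\emph{log-superlinear} (LSL) if $w(t)\ge c_0\exp(-|t|^\gamma)$ for some $c_0>0$
and $\gamma\in(0,1)$. Under such a density, the sign function is at positive
$L_1$-distance from the space of all polynomials. The same follows for a product
distribution on $\R^n$ with an LSL coordinate.

\para{Is the obstacle specific to polynomials?}
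On the real line it is, since a few step functions approximate every threshold.
Bun \& Steinke therefore asked ``whether other basis functions can be used to
learn halfspaces under LSL distributions''~\cite[Section~1.1.2]{BS}. The same
issue arises in the smoothed model, where the algorithms of~\cite{CKKMS,KW} need
tails that are close to exponential or lighter. Diakonikolas \& Kane~\cite{DK}
recently asked whether strong computational lower bounds can be proved in that
model when the input distribution is heavy-tailed.

\subsection{Our contributions}
Our main result determines the number of features needed under a given tail
bound. It is either polynomial or exponential in $\sqrt n$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro1}
Let $\fD$ consist of the isotropic distributions on $\R^n$ whose one-dimensional
marginals have bounded density and tails $O(e^{-Q(t)})$. For every small constant
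$\e>0$,
\[
 \fd(\fD,\e)=
 \begin{cases}
  n^{O(1)} &\text{if }\int_1^\infty Q(t)t^{-2}\,dt=\infty,\\
  2^{\Theta(\sqrt n)} &\text{otherwise.}
 \end{cases}
\]
\end{theorem}

Thus tails $\exp(-t^{0.99})$ are already as costly as tails $t^{-2}$. Next, we
consider product distributions as in~\cite{BS}, but with an unknown heavy
direction. Here polynomials never succeed. Suitably truncated polynomials do,
and no basis is substantially better.

\begin{theorem}[Informal version of Theorem~\ref{thm:product}]\label{thm:intro2}
Let $w$ be a bounded LSL density. Let $\fP$ consist of the distributions on
$\R^n$ that have law $w$ in some direction, and are independent standard Gaussian
in the orthogonal directions. Then $\fd(\fP,\e)=n^{\Theta(n^{1/3})}$ for every
small constant $\e>0$.
\end{theorem}

If $w$ is the Laplace density, the same proof gives
$\fd(\fP,\e)\ge n^{2^{\Omega(1/\e)}}$ for large $n$. So for log-concave
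distributions, the exponential dependence of the degree on $1/\e$
(see~\cite{FGR,Lub}) cannot be removed by a change of basis either.

All of these lower bounds also hold for the norm needed by an arbitrary kernel.
They hold for correlational and for non-adaptive statistical query (SQ)
algorithms as well, even in the smoothed model with constant $\sigma$. The hard
distributions in Theorem~\ref{thm:intro1} are isotropic and supported on a
sphere, so whitening the data or clipping its norm has no effect on them.

Our secondary result applies to \emph{all} SQ algorithms, and the marginal may be
known to the learner.

\begin{theorem}[Informal version of Theorem~\ref{thm:sq}]\label{thm:intro3}
Let $\sigma\le1$. Smoothed agnostic learning of halfspaces under isotropic
distributions has SQ complexity $(n/K)^{\Omega(K)}$, as long as $K\le n/2$, where
\begin{enumerate}
\item $K=\e^{-2/(p+1)}$ for tails $O(t^{-p})$ with $p\ge2$;
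\item $K=\log^{2/\gamma-1}(1/\e)$ for tails $O(\exp(-t^\gamma))$ with
$\gamma\le1$.
\end{enumerate}
\end{theorem}

For subgaussian data and constant $\sigma$, the complexity is
$n^{O(\log(1/\e))}$, see~\cite{DK}. Theorem~\ref{thm:intro3} rules out such a
bound for every $\gamma<1$. For power laws and $\e=n^{-\Theta(1)}$, it separates
$2^{n^{\Omega(1)}}$ from $n^{O(\log n)}$.

\para{Limitations.}
In Theorems~\ref{thm:intro1} and~\ref{thm:intro2}, the features may depend on the
family but not on the individual distribution. The hard marginals there depend
on the target direction, so these theorems do not exclude an algorithm that first
learns the marginal and then designs features for it.
Theorem~\ref{thm:intro3} has no such restriction, but it is superpolynomial only
when $\e\to0$. We do not know whether some unrestricted algorithm achieves
every constant error in polynomial time under heavy tails.

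\subsection{Previous work}
The work closest to ours is~\cite{BS}. Its lower bound is one-dimensional and
rests on Markov-type inequalities for polynomials. A lower bound for general
features has to be a high-dimensional phenomenon.

\para{Lower bounds for general features.}
Without tail assumptions, lower bounds are known for arbitrary
features~\cite{KS}, for correlational queries~\cite{Fel}, and for non-adaptive
queries~\cite{DF}. Closest in technique are Daniely, Linial \&
Shalev-Shwartz~\cite{DLS}. They limit the approximation ratio of linear and kernel
methods for large-margin halfspaces by averaging over rotations and bounding
Legendre polynomials, and we use the same two tools. The distributions in these
works are not required to be isotropic, anti-concentrated or light-tailed. Our
contribution is to find exactly which tail bounds such hardness survives, and to
match it from above.

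\para{Lower bounds under Gaussian marginals.}
Hiding a one-dimensional object with vanishing moments in a random direction goes
back to Diakonikolas, Kane \& Stewart~\cite{DKS}. This yields the SQ lower bound
$n^{\Omega(1/\e^2)}$ for agnostic learning~\cite{DKPZ}, and the lower bounds for
smoothed learning in~\cite{DK}. Theorem~\ref{thm:intro3} is obtained by placing
an instance of this type at a large scale.

\para{Other previous work.}
The algorithm of~\cite{CKKMS} was extended by Koehler \& Wu~\cite{KW}, who work
under Carleman's condition. Features tailored to the distribution handle all
product distributions with known axes~\cite{BOW}. For data in a ball of radius
$R$, kernel methods learn Lipschitz functions of a linear form in time
$2^{\tilde O(R)}$~\cite{SSS}. Our upper bound $2^{O(\sqrt n)}$ combines that idea
with the random features of Kar \& Karnick~\cite{KK}.

\section{Technical overview}
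\subsection{Preliminaries}
Throughout, $n$ is sufficiently large, $|x|$ is the Euclidean norm, and
$\E_\theta$ is the average over $\theta\in\Sph^{n-1}$. A distribution is
\emph{isotropic} if it has mean $0$ and covariance $I_n$. We write
$\sign_\sigma(t)\coloneqq\E_{z\sim\mathcal N(0,1)}\sign(t+\sigma z)$.

\begin{definition}[Tail profiles]
A \emph{profile} is a continuous, non-decreasing, unbounded function
$Q:[0,\infty)\to[0,\infty)$ with $Q(0)=0$. It is \emph{regular} if
$u\mapsto Q(e^u)$ is convex. We set $I(Q)\coloneqq\int_1^\infty Q(t)t^{-2}\,dt$.
\end{definition}

The profiles $t^\gamma$ and $p\log(1+t)$ are regular. By monotonicity, every
profile satisfies
\begin{equation}\label{eq:IQ}
 \int_1^BQ(t)t^{-2}\,dt+Q(B)/B\le I(Q)\qquad(B\ge1).
\end{equation}

\begin{definition}[The two families]
The family $\fD_n(Q,A)$ consists of the isotropic distributions on $\R^n$ under
which, for every unit vector $v$, the variable $\ip vx$ has density at most $A$
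and satisfies $\PP[|\ip vx|>t]\le Ae^{-Q(t)}$ for all $t\ge0$.

For a density $w$ on $\R$, the family $\fP_n(w)$ consists of the laws of
$T\theta+G$ for $\theta\in\Sph^{n-1}$, where $T\sim w$ and
$G\sim\mathcal N(0,I_n-\theta\theta^\top)$ are independent.
\end{definition}

An SQ algorithm~\cite{Kea} with tolerance $\tau$ submits functions
$\phi(x,y)\in[-1,1]$ and receives $\E\phi(x,y)$ up to an adversarial error of at
most $\tau$. A query is \emph{correlational} if it has the form $y\phi(x)$.

\begin{definition}[Oblivious algorithms]
An \emph{oblivious} algorithm first makes correlational queries, adaptively. It
is then given the marginal $D$ exactly, and outputs a classifier. It has to
succeed with probability at least $2/3$.
\end{definition}

Every query can be written as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$, and
$\E\phi_0$ is determined by $D$. Hence oblivious algorithms can simulate both
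correlational and non-adaptive SQ algorithms. If the marginal is fixed in
advance, they can simulate all SQ algorithms.

\subsection{Review of the tools we use}
We rely on two classical theorems. The first solves Bernstein's approximation
problem for regular weights.

\begin{theorem}[Izumi--Kawata, Carleson~\cite{Car}; see~\cite{Lub}]\label{thm:carleson}
Let $Q$ be a regular profile with $I(Q)=\infty$. For every bounded continuous
$r:\R\to\R$ and every $\delta>0$, there is a polynomial $p$ with
$|r(t)-p(t)|\le\delta e^{Q(|t|)}$ for all $t\in\R$.
\end{theorem}

The second describes averages over parallels of the sphere. For $u\in[-1,1]$, let
$(\mathcal T_u\phi)(\theta)$ be the average of $\phi$ over
$\{x\in\Sph^{n-1}:\ip\theta x=u\}$.

\begin{theorem}[Funk--Hecke and Laplace; see~{\cite[Chapter~2]{AH}}]\label{thm:funk}
The space $L_2(\Sph^{n-1})$ is the orthogonal sum of the spaces of spherical
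harmonics of degrees $j\ge0$. On the $j$-th space, $\mathcal T_u$ is
multiplication by $P_j(u)$. Here $P_j$ is a polynomial of degree $j$, given by
\[
 P_j(u)=\E\big(u+\mathrm i\sqrt{1-u^2}\,Z\big)^j,
\]
where $Z$ is a coordinate of a uniform point of $\Sph^{n-2}$.
\end{theorem}

We also need the following estimates, which we prove in
Appendix~\ref{app:facts}.

\begin{fact}\label{fact:sphere}
Let $\omega_n$ be the density of $\sqrt n\,\theta_1$ for uniform
$\theta\in\Sph^{n-1}$.
\begin{enumerate}
\item We have $\omega_n\le1$, and
$\omega_n(s)\ge\frac13\exp\big(-\frac{s^2}2-\frac{s^4}{2n}\big)$ for
$s^2\le n/2$.
\item We have $\E\theta_1^k\le(k/n)^{k/2}$ for even $k$, and
$\PP[\sqrt n|\theta_1|>t]\le2e^{-t^2/2}$.
\end{enumerate}
\end{fact}

\subsection{Overview of the proofs of Theorems~\ref{thm:intro1} and~\ref{thm:intro2}}
For every direction $\theta$ we build a marginal and labels. The labels have
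constant correlation with $\sign\ip\theta x$. On the other hand, for any fixed
function and most $\theta$, their correlation with that function is exponentially
small.

\para{A witness on the line.}
We start from a function $\psi$ on $[-B,B]$ with $|\psi|\le e^{1-Q}$. It is
orthogonal to the polynomials of degree less than $B$, but it correlates with the
sign function. We take $\psi$ to be a sine wave under an envelope, where the
envelope is a product of Dirichlet kernels. This is a periodic version of a
construction of Ingham~\cite{Ing}. To gain a factor $1/e$ from the point $t$
onwards, we spend bandwidth $O(1/t)$. The total bandwidth is bounded
independently of $B$ exactly when $I(Q)<\infty$. Since the kernels have
nonnegative Fourier coefficients, the correlation with the sign function is a sum
of positive terms.

\para{Hiding the witness.}
We place $\psi$ along the direction $\theta$ on the sphere of radius $\sqrt n$.
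By Theorem~\ref{thm:funk}, harmonics of degree less than $B$ do not see it at
all. Harmonics of higher degree are damped by a factor of roughly
$(B/\sqrt n)^B$. The choice $B=\sqrt n/4$ gives correlations
$2^{-\Omega(\sqrt n)}$.

\para{Unbounded features.}
Spectral bounds control bounded features with bounded coefficients, and neither
restriction is available to us. Moreover, the measure in which we approximate
changes with $\theta$. We therefore arrange that all marginals dominate a
multiple of one measure $\nu$, and we use an Auerbach basis of $V$ in $L_1(\nu)$.
This bounds the coefficients. The basis functions can then be truncated on a
small set that does not depend on $\theta$.

\para{The exponent $1/3$.}
In the product family, a value $t$ of the heavy coordinate shifts $|x|^2$ by
$t^2$. Concealing this shift costs probability $\exp(-\Theta(t^4/n))$. So we have
to add $t^4/n$ to the profile, which costs bandwidth $B^3/n$ and forces
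$B=O(n^{1/3})$. A learner can exploit the same effect by discarding points of
atypically large norm, and this gives the matching upper bound.

\subsection{Unrestricted statistical queries}
For the profile $t^2$, the witness fits under the uniform measure on the sphere,
so the marginal need not depend on $\theta$. It has about $B^2$ vanishing
moments, but it oscillates at scale $1/B$, and smoothing would destroy it. Heavy
tails let us put it on a sphere that is larger by a factor $\Theta(B)$, where it
survives. The probability that we may assign to this sphere determines $\e$. See
Section~\ref{sec:sq}.

\section{The number of features under heavy tails}
In this section we prove Theorems~\ref{thm:intro1} and~\ref{thm:intro2}. We
collect the three kinds of lower bound in one definition.

\begin{definition}\label{def:hard}
A family $\fD$ is \emph{$(\e,M)$-hard} if the following hold.
\begin{enumerate}
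\item (Features.) $\fd(\fD,\e)\ge M$.
\item (Kernels.) For every measurable map $\Phi$ from $\R^n$ to the unit ball of
a separable Hilbert space, there are $D\in\fD$ and a halfspace $f$ such that
$\E_D|f-\ip u\Phi|\le\e$ implies $\|u\|\ge M$.
\item (Queries.) Let $0\le\sigma\le\e$. If an oblivious algorithm makes $q$
queries of tolerance $\tau$, and achieves error $\opt_\sigma+\e$ whenever the
marginal lies in $\fD$, then $q/\tau^2\ge M$.
\end{enumerate}
\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:intro1}]\label{thm:main}
Let $Q$ be a profile.
\begin{enumerate}
\item If $I(Q)<\infty$, there are $A_0,\e_0>0$ such that $\fD_n(Q,A)$ is
$(\e_0,2^{\sqrt n/9})$-hard for all $A\ge A_0$ and all large $n$.
\item For all $A,\e>0$, we have $\fd(\fD_n(Q,A),\e)\le2^{O_{A,\e}(\sqrt n)}$.
\item If $Q$ is regular and $I(Q)=\infty$, then
$\fd(\fD_n(Q,A),\e)\le n^{O_{Q,A,\e}(1)}$.
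\end{enumerate}
\end{theorem}

\begin{theorem}[Formal version of Theorem~\ref{thm:intro2}]\label{thm:product}
Let $w$ be a density with $w(t)\ge c_0\exp(-a|t|^\gamma)$, where $c_0,a>0$ and
$0<\gamma\le1$. There are $c,\e_0>0$ such that the following hold for all
large~$n$.
\begin{enumerate}
\item If $\gamma<1$, then $\fP_n(w)$ is $(\e_0,n^{B/15})$-hard with $B=n^{1/3}$.
\item If $\gamma=1$ and $\e\le\e_0$, then $\fP_n(w)$ is $(\e,n^{B/15})$-hard with
$B=\min\{2^{c/\e},n^{1/3}\}$.
\end{enumerate}
Moreover, if $w$ is bounded and $\e>0$ is fixed, then
$\fd(\fP_n(w),\e)\le n^{O_{w,\e}(n^{1/3})}$.
\end{theorem}

We construct the witness in Section~\ref{sec:witness} and lift it to $\R^n$ in
Section~\ref{sec:lift}. Section~\ref{sec:hard} turns lifted witnesses into lower
bounds, which we apply to the two families in Sections~\ref{sec:sphere}
and~\ref{sec:product}. The upper bounds are in Section~\ref{sec:upper}.

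\subsection{A witness on the line}\label{sec:witness}
For a profile $Q$ and an integer $j\ge1$, let
$t_j\coloneqq\min\{t:Q(t)=j\}>0$. Exactly $\lfloor Q(t)\rfloor$ of these points
lie in $[0,t]$. For $B\ge1$ we define
$\Lambda_Q(B)\coloneqq\sum_{j:\,t_j\le B}1/t_j$. Writing
$1/t_j=\int_{t_j}^\infty t^{-2}\,dt$ gives
\begin{equation}\label{eq:Lambda}
 \Lambda_Q(B)\le\int_{t_1}^\infty\frac{Q(\min\{t,B\})}{t^2}\,dt
 \le\frac{Q(1)}{t_1}+\int_1^B\frac{Q(t)}{t^2}\,dt+\frac{Q(B)}B .
\end{equation}

\begin{lemma}\label{lem:witness}
Let $Q$ be a profile, let $B\ge1$, and let $\Lambda\ge\max\{1,\Lambda_Q(B)\}$.
There are an even integer $k\in[\Lambda B,3\Lambda B]$ and an odd function $\psi$
supported on $[-B,B]$ such that
\begin{enumerate}
\item $|\psi(t)|\le\min\{1,e^{1-Q(|t|)}\}$ for all $t$;
\item $\int\psi(t)t^j\,dt=0$ for all integers $0\le j<k$;
\item $\int\psi(t)\sign_\sigma(t)\,dt\ge\frac1{14\Lambda}$ for all
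$0\le\sigma\le\frac1{28\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j$ with $t_j\le B$, let $m_j$ be the least odd integer with
$m_j\ge eB/t_j$. Then $m_j-1\le eB/t_j+1\le4B/t_j$. Set
\[
 F(\varphi)\coloneqq\prod_{j:\,t_j\le B}\frac{\sin(m_j\varphi)}{m_j\sin\varphi}.
\]
The $j$-th factor is the average of $e^{\mathrm il\varphi}$ over the even
integers $l$ with $|l|\le m_j-1$. Hence
$F(\varphi)=\sum_lc_le^{\mathrm il\varphi}$, where $c_l=c_{-l}\ge0$ and
$\sum_lc_l=1$. The sum runs over the even $l$ with
\[
 |l|\le d\coloneqq\sum_j(m_j-1)\le4\Lambda B .
\]
Let $k\coloneqq2\lceil\Lambda B/2\rceil$ and $m\coloneqq d+k+2$. Both are even.
For $|\varphi|\le\pi/2$ we define
\[
 \psi(B\sin\varphi)\coloneqq F(\varphi)\sin(m\varphi)
 =\sum_lc_l\sin\big((m+l)\varphi\big).
\]
Every frequency $m+l$ in this sum is even and lies in $[k+2,\,13\Lambda B]$.

For (1), let $t=B\sin\varphi$. Every factor of $F$ has modulus at most $1$. If
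$t_j\le|t|$, the $j$-th factor has modulus at most $B/(m_j|t|)\le1/e$. So
$|\psi(t)|\le e^{-\lfloor Q(|t|)\rfloor}$.

For (2), the even moments vanish because $\psi$ is odd. For odd $j<k$ we have
\[
 \int\psi(t)t^j\,dt
 =B^{j+1}\sum_lc_l\int_{-\pi/2}^{\pi/2}
 \sin\big((m+l)\varphi\big)\sin^j\varphi\cos\varphi\,d\varphi .
\]
The function $\sin^j\varphi\cos\varphi$ has only even frequencies, of size at
most $j+1\le k$. So each integrand has only nonzero even frequencies, and its
integral over an interval of length $\pi$ vanishes.

For (3), note that
$\int_0^{\pi/2}\sin(r\varphi)\cos\varphi\,d\varphi=r/(r^2-1)\ge1/r$ for every
even $r\ge2$. Therefore
\[
 \int\psi(t)\sign(t)\,dt\ge2B\sum_l\frac{c_l}{m+l}\ge\frac1{7\Lambda}.
\]
Finally, $|\psi|\le1$ and
$\int|\sign_\sigma-\sign|=4\sigma/\sqrt{2\pi}\le2\sigma$. So replacing $\sign$ by
$\sign_\sigma$ loses at most $1/(14\Lambda)$.
\end{proof}

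\subsection{Hiding the witness in a random direction}\label{sec:lift}
Let $\psi$, $B$, $\Lambda$ and $k$ be as in Lemma~\ref{lem:witness}, with
$B\le\sqrt n/2$. Let $\nu$ be a rotation-invariant probability measure on
$\R^n\setminus\{0\}$, and let $S\subseteq(0,\infty)$ be a closed set of radii.
Let $0<\kappa\le1$ satisfy $\kappa\int|\psi|\le1$. For $\theta\in\Sph^{n-1}$, we
define the \emph{lifted witness}
\begin{equation}\label{eq:lift}
 \ell_\theta(x)\coloneqq\kappa\,\one[|x|\in S]\,\frac{\psi(s)}{\omega_n(s)},
 \qquad\text{where } s=\sqrt n\,\frac{\ip\theta x}{|x|},
\end{equation}
with $\ell_\theta(x)=0$ for $|s|>B$. This is a bounded function.

\begin{lemma}\label{lem:lift}
Let $\rho\coloneqq\big(B/\sqrt n+\sqrt{k/(n-1)}\big)^k$ and
$\alpha\coloneqq\kappa\,\nu(|x|\in S)/(14\Lambda)$. Then
\begin{enumerate}
\item $\E_\theta|\ell_\theta(x)|\le1$ for every $x\ne0$;
\item $\E_\theta\big(\E_\nu[\ell_\theta\phi]\big)^2\le\rho^2\,\E_\nu\phi^2$ for
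every bounded measurable $\phi$;
\item $\E_\nu[\ell_\theta(x)\sign_\sigma\ip\theta x]\ge\alpha$ for every $\theta$
and every $0\le\sigma\le\sigma_0\coloneqq\frac{\inf S}{28\Lambda\sqrt n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $x$ and uniform $\theta$, the variable $s$ has density $\omega_n$. So
$\E_\theta|\ell_\theta(x)|\le\kappa\int|\psi|$, which gives (1).

For fixed $\theta$ and $x\sim\nu$, the variable $s$ again has density $\omega_n$,
and it is independent of $r=|x|$. Since
$\sign_\sigma\ip\theta x=\sign_{\sigma\sqrt n/r}(s)$, claim (3) follows from
Lemma~\ref{lem:witness}(3).

For (2), define $\bar\phi(u)\coloneqq\E_r[\one[r\in S]\phi(ru)]$ on
$\Sph^{n-1}$. Jensen's inequality gives $\E_u\bar\phi(u)^2\le\E_\nu\phi^2$.
Conditioning on $s$, we find that
\[
 \E_\nu[\ell_\theta\phi]
 =\kappa\int\psi(s)\,(\mathcal T_{s/\sqrt n}\bar\phi)(\theta)\,ds .
\]
By Theorem~\ref{thm:funk}, the operator on the right multiplies the harmonics of
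degree $j$ by $\lambda_j=\kappa\int\psi(s)P_j(s/\sqrt n)\,ds$. It remains to show
that $|\lambda_j|\le\rho$. For $j<k$, we have $\lambda_j=0$ by
Lemma~\ref{lem:witness}(2). Now let $j\ge k$ and $|u|\le B/\sqrt n$. Since
$u^2+(1-u^2)Z^2\le1$, we get
\[
 |P_j(u)|\le\E\big(u^2+(1-u^2)Z^2\big)^{k/2}\le\E\big(|u|+|Z|\big)^k
 \le\Big(|u|+\sqrt{\tfrac k{n-1}}\Big)^k\le\rho .
\]
The third step uses Minkowski's inequality and Fact~\ref{fact:sphere}(2) in
dimension $n-1$. As $\kappa\int|\psi|\le1$, it follows that $|\lambda_j|\le\rho$.
\end{proof}

\subsection{From hidden witnesses to lower bounds}\label{sec:hard}
To use a lifted witness, we need marginals that dominate it.

\begin{proposition}\label{prop:hard}
In the setting of Lemma~\ref{lem:lift}, let $\beta>0$. Suppose that for each
$\theta$ the family $\fD$ contains a distribution $D_\theta$ which has a density
$\delta_\theta$ with respect to $\nu$, and
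\begin{equation}\label{eq:dom}
 \delta_\theta\ge\max\{\beta,|\ell_\theta|\}.
\end{equation}
Let $\e\le\alpha/4$. Then the three statements of Definition~\ref{def:hard} hold
with $M$ replaced by
\[
 \frac{\alpha\beta}{6\sqrt\rho},\qquad\frac{\alpha}{2\rho},\qquad\frac1{6\rho^2},
\]
respectively, where the third holds for the range $0\le\sigma\le\sigma_0$. In
particular, if $\rho\le1$ and $\e\le\sigma_0$, then $\fD$ is
$(\e,\alpha\beta/(6\sqrt\rho))$-hard.
\end{proposition}

\begin{proof}
Write $f_\theta(x)=\sign\ip\theta x$.

\textbf{Features.}
Fix a feature space $V$ of dimension at most $M$. Since $0\in V$, the infimum
defining $\err(V,D_\theta,f_\theta)$ may be restricted to those $g$ with
$\E_{D_\theta}|g|\le2$. By \eqref{eq:dom}, these satisfy $\E_\nu|g|\le2/\beta$.

Consider the image of $V\cap L_1(\nu)$ in $L_1(\nu)$. By Auerbach's
lemma~\cite[Proposition~1.c.3]{LT}, it has a basis $(\phi_i)$ with
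$\E_\nu|\phi_i|=1$ in which every $g=\sum_ia_i\phi_i$ satisfies
$|a_i|\le\E_\nu|g|$. Let $E\coloneqq\{\sum_i|\phi_i|\le\rho^{-1/2}\}$. Markov's
inequality gives $\nu(E^c)\le M\sqrt\rho$. For $g$ as above, \eqref{eq:dom} and
Lemma~\ref{lem:lift}(3) yield
\begin{align*}
 \E_{D_\theta}|f_\theta-g|
 &\ge\E_\nu[\ell_\theta\one_E(f_\theta-g)]\\
 &\ge\alpha-\E_\nu[|\ell_\theta|\one_{E^c}]
   -\frac2\beta\sum_i\big|\E_\nu[\ell_\theta\one_E\phi_i]\big| .
\end{align*}
The right-hand side does not depend on $g$. We average it over $\theta$, using
Lemma~\ref{lem:lift}(1) for the second term and Lemma~\ref{lem:lift}(2) for the
third. The result is at least
\[
 \alpha-M\sqrt\rho-\frac2\beta\,M\rho\cdot\rho^{-1/2}
 \ge\alpha-\frac{3M\sqrt\rho}\beta .
\]
This holds for every $V$, and so also on average over a random $V$. If the
expected error is at most $\e\le\alpha/2$ for every $\theta$, then
$M\ge\alpha\beta/(6\sqrt\rho)$.

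\textbf{Kernels.}
Apply Lemma~\ref{lem:lift}(2) to each coordinate of $\Phi$ in an orthonormal
basis, and sum. This gives $\E_\theta\|\E_\nu[\ell_\theta\Phi]\|^2\le\rho^2$.
Choose $\theta$ with $\|\E_\nu[\ell_\theta\Phi]\|\le\rho$. Then
\[
 \E_{D_\theta}|f_\theta-\ip u\Phi|
 \ge\E_\nu[\ell_\theta(f_\theta-\ip u\Phi)]\ge\alpha-\rho\|u\| ,
\]
and the claim follows.

\textbf{Queries.}
Draw $\theta$ and $\xi\in\{\pm1\}$ uniformly. Let $x\sim D_\theta$, and let the
label satisfy $\E[y\mid x]=\xi\ell_\theta(x)/\delta_\theta(x)$. This value lies
in $[-1,1]$ by \eqref{eq:dom}. Then $\E[y\phi(x)]=\xi\,\E_\nu[\ell_\theta\phi]$
for every bounded $\phi$. By Lemma~\ref{lem:lift}(3), the halfspace with normal
$\xi\theta$ shows that $\opt_\sigma\le(1-\alpha)/2$. So a successful output
$\hat f$ has $\E[y\hat f(x)]>0$.

The oracle answers $0$ whenever that is a valid answer. Fix the coins of the
algorithm, and consider the run in which every answer is $0$. Its queries depend
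on neither $\theta$ nor $\xi$. By Lemma~\ref{lem:lift}(2) and Markov's
inequality, the true run differs from it with probability at most
$q\rho^2/\tau^2$. Its output may depend on $D_\theta$ but not on $\xi$, so it
succeeds for at most one value of $\xi$. Hence $2/3\le1/2+q\rho^2/\tau^2$.

The last sentence of the proposition follows because $\alpha,\beta\le1$.
\end{proof}

\subsection{Isotropic distributions: proof of Theorem~\ref{thm:main}(1)}
\label{sec:sphere}
Let $I(Q)<\infty$. The profile $\tilde Q(t)\coloneqq Q(2t)+\sqrt t$ also has
$I(\tilde Q)<\infty$. By \eqref{eq:IQ} and \eqref{eq:Lambda}, there is a constant
$\Lambda\ge1$ with $\Lambda_{\tilde Q}(B)\le\Lambda$ for all $B\ge1$. We apply
Lemma~\ref{lem:witness} to $\tilde Q$ with $B=\sqrt n/4$. Since
$|\psi(t)|\le e^{1-\sqrt{|t|}}$, there is an absolute constant $0<\kappa\le1/4$
with
\[
 \kappa\int(1+t^2)|\psi(t)|\,dt\le\tfrac14 .
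\]
Let $\nu$ be uniform on the sphere of radius $\sqrt n$, and let $S=\{\sqrt n\}$.

To define the marginals, put
$\mu_i\coloneqq\frac12-\kappa\int t^i|\psi(t)|\,dt\in[\frac14,\frac12]$ for
$i=0,2$. Let $h$ be the uniform density on $[-L,L]$, where
$L^2=3\mu_2/\mu_0\in[\frac32,6]$. Then
\[
 w\coloneqq\tfrac12\omega_n+\kappa|\psi|+\mu_0h
\]
is an even probability density with variance $1$. Let $D_\theta$ have density
$\delta_\theta(x)=w(s)/\omega_n(s)$ with respect to $\nu$, where
$s=\ip\theta x$. Then \eqref{eq:dom} holds with $\beta=1/2$. We verify the
following in Appendix~\ref{app:member}.

\begin{lemma}\label{lem:member}
There is a constant $A_0$, depending only on $Q$, such that
$D_\theta\in\fD_n(Q,A_0)$ for all $\theta$.
\end{lemma}

Since $k\le3\Lambda B=O(\sqrt n)$, we have $\sqrt{k/(n-1)}\le1/4$ for large $n$.
So $\rho\le2^{-k}\le2^{-\sqrt n/4}$. The numbers $\alpha=\kappa/(14\Lambda)$ and
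$\sigma_0=1/(28\Lambda)$ do not depend on $n$, and
$\e_0\coloneqq\alpha/4\le\sigma_0$. By Proposition~\ref{prop:hard}, the family is
$(\e_0,M)$-hard with $M=\frac\alpha{12}2^{\sqrt n/8}$. This exceeds
$2^{\sqrt n/9}$ for large $n$. \qed

\subsection{Product distributions: proof of Theorem~\ref{thm:product}(1) and (2)}
\label{sec:product}
All constants in this section depend only on $c_0$, $a$ and $\gamma$. Let
$1\le B\le n^{1/3}$, and consider the profile
\[
 Q(t)\coloneqq at^\gamma+t^4/n .
\]
As $Q(t)\le at^\gamma+t^4$, the ratio $Q(1)/t_1$ is bounded by a constant. So
\eqref{eq:Lambda} gives
\[
 \Lambda_Q(B)\le O(1)+a\int_1^Bt^{\gamma-2}\,dt+a+\frac{2B^3}n .
\]
For a suitable constant $C$, we may therefore apply Lemma~\ref{lem:witness} with
$\Lambda=C$ if $\gamma<1$, and with $\Lambda=C(1+\log B)$ if $\gamma=1$.

Let $\nu=\mathcal N(0,I_n)$ and $S=\{r>0:|r^2-n|\le2\sqrt n\}$. Since $|x|^2$ has
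mean $n$ and variance $2n$, we have $\nu(|x|\in S)\ge1/2$. Let $D_\theta$ be the
member of $\fP_n(w)$ with direction $\theta$. Writing $t=\ip\theta x$, its
density with respect to $\nu$ is
\begin{equation}\label{eq:delta}
 \delta_\theta(x)=\sqrt{2\pi}\,e^{t^2/2}w(t)\ge c_0\exp(t^2/2-a|t|^\gamma).
\end{equation}
This is at least a constant $\beta>0$.

We now compare $\delta_\theta$ with $\ell_\theta$. Let $|x|\in S$ and $|s|\le B$,
with $s$ as in \eqref{eq:lift}. From $t^2=s^2|x|^2/n$ we get
\[
 |t^2-s^2|\le\frac{2s^2}{\sqrt n}\le1+\frac{s^4}n
 \qquad\text{and}\qquad
 |t|\le|s|\Big(1+\frac1{\sqrt n}\Big)\le|s|+1 .
\]
The first bound and Fact~\ref{fact:sphere}(1) give
$\omega_n(s)\ge\frac13\exp(-t^2/2-1/2-s^4/n)$. The second gives
$|t|^\gamma\le|s|^\gamma+1$. Hence
\[
 \frac{|\psi(s)|}{\omega_n(s)}\le3e^{3/2}\exp(t^2/2-a|s|^\gamma)
 \le3e^{3/2+a}\exp(t^2/2-a|t|^\gamma).
\]
By \eqref{eq:delta}, a sufficiently small constant $0<\kappa\le1$ ensures both
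\eqref{eq:dom} and $\kappa\int|\psi|\le1$.

It remains to read off the parameters. We have $B\le k=O(n^{1/3}\log n)$, so
$\rho\le(2n^{-1/6})^k\le n^{-B/7}$ for large $n$. Also
$\alpha\ge\kappa/(28\Lambda)$ and $\sigma_0\ge1/(56\Lambda)$. So for
$\e\le\kappa/(112\Lambda)$, Proposition~\ref{prop:hard} shows that $\fP_n(w)$ is
$(\e,M)$-hard with
\[
 M=\Omega\big(n^{B/14}/\log n\big)\ge n^{B/15}.
\]
If $\gamma<1$, we take $B=n^{1/3}$ and $\e_0=\kappa/(112C)$. If $\gamma=1$, we
take $c=\e_0=\kappa/(224C)$ and $B=\min\{2^{c/\e},n^{1/3}\}$. In that case
$\e\Lambda\le C(\e+c)\le\kappa/112$ for all $\e\le\e_0$, as required. \qed

\subsection{The matching upper bounds}\label{sec:upper}
We may assume $A\ge1$ and $\e\le1$, and it suffices to achieve error $O(\e)$. Fix
a halfspace $f(x)=\sign(Y-b)$, where $Y=\ip vx$ has density at most $A$. Let
\[
 r_b(t)\coloneqq\max\{-1,\min\{1,A(t-b)/\e\}\},
 \qquad\text{so that}\qquad \E|f-r_b(Y)|\le2\e .
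\]
By Jackson's theorem, an $L$-Lipschitz function on $[-1,1]$ is uniformly within
$O(L/k)$ of a polynomial of degree $k$. So there is a number $K=O(A/\e^2)$, with
$K\ge1$, such that for all $B\ge1$ and all $b$ some polynomial $p$ satisfies
\begin{equation}\label{eq:jackson}
 \deg p\le KB\qquad\text{and}\qquad|p-r_b|\le\e\ \text{ on }[-B,B].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Let $B=\sqrt{n/\e}$ and $E=\{|x|\le B\}$. By isotropy, $D(E^c)\le\e$. With $p$ as
in \eqref{eq:jackson}, we thus have $\E_D|f-\one_Ep(Y)|=O(\e)$.

Let $k=\lfloor KB\rfloor$, and write $p(Bu)=\sum_{j\le k}a_ju^j$. This polynomial
is bounded by $2$ on $[-1,1]$, so its Chebyshev coefficients are bounded by $4$.
The absolute values of the coefficients of the $j$-th Chebyshev polynomial sum to
at most $3^j$. Hence $\sum_j|a_j|\le6\cdot3^k$.

Draw independent $z_{il}\sim\mathcal N(0,I_n)$ for $1\le i\le N$ and
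$1\le l\le k$. Let $V$ be spanned by
\[
 \phi_{ij}(x)\coloneqq\one_E(x)\prod_{l=1}^j\ip{z_{il}}{x/B}
 \qquad(1\le i\le N,\ 0\le j\le k).
\]
This space depends on neither $D$ nor $f$. It contains
\[
 g\coloneqq\frac1N\sum_{i,j}a_j\Big(\prod_{l=1}^j\ip{z_{il}}v\Big)\phi_{ij}.
\]
For $|u|\le1$ and $z\sim\mathcal N(0,I_n)$, the product $\ip zv\ip zu$ has mean
$\ip vu$ and second moment at most $3$. So for each $x\in E$, the value $g(x)$
has mean $p(\ip vx)$ and standard deviation at most $6\cdot3^{3k/2}/\sqrt N$.
Taking $N=\lceil36\cdot27^k/\e^2\rceil$ gives $\E_V\E_D|g-\one_Ep(Y)|\le\e$.
Finally, $\dim V\le N(k+1)=2^{O_{A,\e}(\sqrt n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
By Chebyshev's inequality and the density bound, we may assume, at a cost of
$O(\e)$, that $b$ is one of the finitely many multiples of $\e/A$ in
$[-\e^{-1/2},\e^{-1/2}]$. For each of them, Theorem~\ref{thm:carleson} applied to
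$Q/2$ gives a polynomial $p_b$ with
$|r_b(t)-p_b(t)|\le\frac{\e}{1+A}e^{Q(|t|)/2}$. The tail bound implies
$\PP[Q(|Y|)>u]\le Ae^{-u}$, so $\E e^{Q(|Y|)/2}\le1+A$. Hence
$\E|f-p_b(Y)|=O(\e)$. We may take for $V$ the polynomials on $\R^n$ of degree at
most $\max_b\deg p_b$, a number that does not depend on $n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:product}]
Let $x=T\theta+G$. Then $Y=\lambda T+\lambda'Z$, where $\lambda^2+\lambda'^2=1$
and $Z\sim\mathcal N(0,1)$ is independent of $T$. So $Y$ has density at most
$A\coloneqq\sqrt2\max\{1,\sup w\}$. Let $L=1+2/\sqrt\e$, and set
\[
 E\coloneqq\{|x|^2\le n+L\sqrt n\},\qquad B\coloneqq(768Kn)^{1/3}.
\]
Let $V$ consist of the functions $\one_Eg$, where $g$ is a polynomial of degree
at most $KB$. Then $\dim V\le(n+1)^{KB}=n^{O_{w,\e}(n^{1/3})}$.

We have $|x|^2=T^2+|G|^2$, where $|G|^2$ is chi-squared with $n-1$ degrees of
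freedom. Since $\PP[T^2>\sqrt n]\to0$, Chebyshev's inequality gives
$\PP[E^c]\le\e$ for large $n$. We claim that
\begin{equation}\label{eq:tail}
 \PP[E\text{ and }|Y|>t]\le3\exp\Big(-\frac{t^4}{256n}\Big)\qquad(t\ge B).
\end{equation}
We may assume $t^2\le2n$, as otherwise the event is empty. If $|Y|>t$, then
$|Z|>t/2$ or $|T|>t/2$. The first case has probability at most
$2e^{-t^2/8}\le2e^{-t^4/(16n)}$. In the second case, on $E$ and for large $n$,
\[
 |G|^2\le n+L\sqrt n-t^2/4\le(n-1)-t^2/8 .
\]
By the bound $\PP[\chi^2_d\le d-2\sqrt{du}]\le e^{-u}$ of~\cite[Lemma~1]{LM},
this has probability at most $e^{-t^4/(256n)}$. This proves \eqref{eq:tail}.

Let $p$ be as in \eqref{eq:jackson}. The function $\one_Ep(Y)$ lies in $V$. The
sets $E^c$ and $E\cap\{|Y|\le B\}$ contribute $O(\e)$ to its error. For $|t|>B$,
the extremal property of Chebyshev polynomials gives
$|p(t)|\le2(2|t|/B)^{KB}$. So by \eqref{eq:tail} and the choice of $B$, the set
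$E\cap\{2^iB<|Y|\le2^{i+1}B\}$ contributes at most
\[
 3\cdot2^{(i+2)KB}\cdot3\exp(-3\cdot16^iKB)\le9\exp(-16^iKB).
\]
The sum over $i\ge0$ tends to $0$ as $n\to\infty$.
\end{proof}

\section{Lower bounds for all statistical query algorithms}\label{sec:sq}
In this section we prove Theorem~\ref{thm:intro3}. Let $Q$ be a profile with
$Q(t)=O(t)$ as $t\to\infty$. For $R\ge1$, define
\[
 Q^\star(R)\coloneqq\sup_{t\ge0}\Big(Q(t)-\frac{t^2}{2R^2}\Big),\qquad
 \eta(R)\coloneqq\min\Big\{e^{-Q^\star(R)},\frac1{2R^2}\Big\}.
\]
The number $\eta(R)$ is the weight that the tail bound and isotropy allow us to
put on a component of scale $R$.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro3}]\label{thm:sq}
Let $A=2+2e^{Q^\star(1)}$, let $n$ be large, and let $56\le R\le\sqrt n$. There
is a rotation-invariant $\nu\in\fD_n(Q,A)$ with the following property. Let
$0\le\sigma\le1$ and $\e\le\eta(R)/(17R)$. If an SQ algorithm makes $q$ queries
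of tolerance $\tau$, and achieves error $\opt_\sigma+\e$ with probability $2/3$
whenever the marginal is $\nu$, then
\[
 \frac q{\tau^2}\ge\frac16\Big(\frac{144\,n}{R^2}\Big)^{R^2/1568}.
\]
\end{theorem}

Before the proof, we derive the two cases of Theorem~\ref{thm:intro3}, for small
$\e$. If $Q(t)=p\log(1+t)$ with $p\ge2$, then $1+Rt\le R(1+t)$ gives
$Q^\star(R)\le p\log R+Q^\star(1)$. So $\eta(R)=\Omega_p(R^{-p})$, and we may
take $R^2=\Theta_p(\e^{-2/(p+1)})$. If $Q(t)=t^\gamma$, then
$Q^\star(R)=\Theta_\gamma(R^{2\gamma/(2-\gamma)})$, and we may take
$R^2=\Theta_\gamma(\log^{2/\gamma-1}(1/\e))$.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Write $\eta=\eta(R)$, and let $R_0^2=(1-\eta R^2)/(1-\eta)\in[\frac12,1]$. Let
$\nu$ be uniform on the sphere of radius $R\sqrt n$ with probability $\eta$, and
uniform on the sphere of radius $R_0\sqrt n$ otherwise. Then $\nu$ is isotropic.
By Fact~\ref{fact:sphere}, its marginals have density at most $\sqrt2$, and their
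tails are at most
\[
 2\eta e^{-t^2/(2R^2)}+2e^{-t^2/2}\le\big(2+2e^{Q^\star(1)}\big)e^{-Q(t)}.
\]
So $\nu\in\fD_n(Q,A)$.

We apply Lemma~\ref{lem:witness} to the profile $t^2$, with $B=R/56$. Here
$t_j=\sqrt j$, so we may take $\Lambda=2B$, and then $2B^2\le k\le6B^2$. Define
$\ell_\theta$ by \eqref{eq:lift} with $S=\{R\sqrt n\}$ and $\kappa=1/(3e)$. Since
$|\psi(s)|\le e^{1-s^2}$, we have $\kappa\int|\psi|\le\sqrt\pi/3\le1$. By
Fact~\ref{fact:sphere}(1), $\omega_n(s)\ge\frac13e^{-s^2}$ for $|s|\le B$, and so
$|\ell_\theta|\le1$. Thus \eqref{eq:dom} holds with $D_\theta=\nu$ and $\beta=1$.
The parameters of Lemma~\ref{lem:lift} satisfy
\[
 \sigma_0=\frac R{56B}=1,\qquad
 \frac\alpha4=\frac{\eta}{6eR}\ge\e,\qquad
 \rho\le\Big(\frac{(1+\sqrt{12})B}{\sqrt n}\Big)^{k}
 \le\Big(\frac R{12\sqrt n}\Big)^{2B^2}.
\]
As the marginal is fixed, every SQ algorithm is simulated by an oblivious one
with the same $q$ and $\tau$. Proposition~\ref{prop:hard} now gives
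$q/\tau^2\ge1/(6\rho^2)$, and $2B^2=R^2/1568$.
\end{proof}

\appendix
\section{Deferred proofs}
\subsection{Estimates on the sphere}\label{app:facts}
\begin{proof}[Proof of Fact~\ref{fact:sphere}]
For $|s|\le\sqrt n$ we have $\omega_n(s)=c_n(1-s^2/n)^{(n-3)/2}$, where
$c_n\to(2\pi)^{-1/2}$. So $\frac13\le c_n\le1$ for large $n$. Claim (1) now
follows from $\log(1-u)\ge-u-u^2$, which holds for $0\le u\le\frac12$.

For even $k$,
\[
 \E\theta_1^k=\frac{(k-1)!!}{n(n+2)\cdots(n+k-2)}\le\frac{(k-1)!!}{n^{k/2}} .
\]
This gives the moment bound in (2). It also shows that the even moments of
$\sqrt n\,\theta_1$ are at most those of a standard Gaussian. The odd moments
vanish, so $\E e^{u\sqrt n\theta_1}\le e^{u^2/2}$, and the tail bound follows.
\end{proof}

\subsection{The hard distributions satisfy the tail bound}\label{app:member}
\begin{proof}[Proof of Lemma~\ref{lem:member}]
A sample from $D_\theta$ can be written as $T\theta+\sqrt{n-T^2}\,U$. Here
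$T\sim w$, and $U$ is an independent uniform unit vector orthogonal to $\theta$.
Since $\E T=0$ and $\E T^2=1$, the mean is $0$ and the covariance is
\[
 \theta\theta^\top+\frac{n-1}{n-1}(I_n-\theta\theta^\top)=I_n .
\]

For the density and tail bounds, write $D_\theta=\frac12\nu+\frac12D'$. By
\eqref{eq:IQ}, we have $Q(t)\le I(Q)t$ for $t\ge1$. Hence both $e^{-t^2/16}$ and
$\one[t\le5]$ are $O_Q(e^{-Q(t)})$. By Fact~\ref{fact:sphere}, the bounds
therefore hold for $\nu$, and it remains to treat $D'$.

Under $D'$, the variable $T$ has density $2\kappa|\psi|+2\mu_0h\le1$, and
$|T|\le\sqrt n/4$. For a unit vector $v$, we have
\[
 \ip vx=\lambda T+\lambda'\sqrt{n-T^2}\,Z,\qquad\lambda^2+\lambda'^2=1,
\]
where $Z$ is a coordinate of a uniform point of $\Sph^{n-2}$, independent of $T$.

If $|\lambda'|\ge1/2$, we condition on $T$. The second term is $\sqrt{n-1}\,Z$
times a factor of modulus at least $1/3$, so $\ip vx$ has density at most $3$. If
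$|\lambda'|<1/2$, we condition on $Z$. The derivative of $\ip vx$ with respect to
$T$ has modulus at least $\frac{\sqrt3}2-\frac1{2\sqrt{15}}\ge\frac12$, so
$\ip vx$ has density at most $2$.

Finally, $|\ip vx|\le|T|+\sqrt n|Z|$, and
$\PP[\sqrt n|Z|>t/2]\le2e^{-t^2/16}$. Since
$|\psi(s)|\le e^{1-Q(2|s|)-\sqrt{|s|}}$, and $h$ is supported on
$[-\frac52,\frac52]$, we also have
\[
 \PP[|T|>t/2]\le e^{-Q(t)}\int_\R e^{1-\sqrt{|s|}}\,ds+\one[t\le5].
\]
All of these terms are $O_Q(e^{-Q(t)})$.
\end{proof}

\end{document}
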